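# On State Tracking by Time-Invariant State-Space Models under Fixed-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limitations of complex-diagonal state-space models (SSMs) are proved for recurrences that are exactly affine. We determine what remains of them when the state is rounded to fixed-point numbers after every step. We first give a necessary and sufficient condition on the admissible eigenvalues for stable, time-invariant, diagonal SSMs with a periodic position code to track every finite automaton: the eigenvalues with $|\mathrm{Re}\,\lambda|+|\mathrm{Im}\,\lambda|>1$ must approach the unit circle. We then remove the position code. Two layers with three complex units in total track any automaton on inputs of every length. With three layers, $O(\log n)$ bits per number suffice for $n$ states, and this order is optimal. Hence these models recognize exactly the regular languages, without input-dependent gates or overflow of the state. In particular, we refute a conjecture of Alsmann, Noori, and Lange.

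## 1 Introduction

A central topic in the theory of sequence models is *state tracking*: a model reads a word and must report the state of a finite automaton after each letter. For diagonal state-space models such as S4D [1] and LRU [2], the results are mostly negative. Diagonal SSMs and time-invariant SSMs can be simulated in $\mathsf{TC}^0$ [3], so they cannot track $S_5$ unless $\mathsf{TC}^0=\mathsf{NC}^1$ [4]. Time-invariant diagonal SSMs fail even on parity [5]. With input-dependent complex gates, $L$ diagonal layers track only solvable groups of derived length at most $L$ [6]. These results are usually summarized as follows:

> *A diagonal, time-invariant recurrence cannot track a general automaton.*

The proofs unroll the recurrence into one affine map. A machine that stores its state in a fixed format rounds that state at every step, and then the unrolling is not valid.

Little is known about the rounded model. Alsmann et al. [7] show that fixed-precision time-invariant SSMs express a unary fragment of temporal logic with modular predicates. They conjecture that these models cannot express the operator "since". Nowak et al. [8] obtain even-modulus counters from diagonal SSMs under wraparound integer arithmetic. Petty et al. [9] use rounding to recognize $(aa)^*$ with a gated DeltaNet whose eigenvalues are non-negative. These examples are all solvable. To our knowledge, it has been open whether rounding lets a diagonal SSM track any non-solvable group.

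Our starting point is an idea of Park, Park, and Hwang [10] about feed-forward networks. A quantized affine map is not affine, and well-placed biases turn it into indicator functions, so even the identity activation is universal. We apply this idea inside a recurrence and ask:

> *For which eigenvalues can quantized time-invariant diagonal SSMs track all finite automata?*

The constructions of [10] use many neurons in parallel. That is unavailable inside a diagonal recurrence, since the only feedback is from one complex number to itself. We therefore need the round-off errors of a single multiplication to carry out all transitions of an automaton. Our results are the following.

- We give a necessary condition (Theorem 1). If all eigenvalues satisfy $|\mathrm{Re}\,\lambda|+|\mathrm{Im}\,\lambda|\le1$, then no non-solvable group can be tracked, at any depth, width, or precision.
- We give a sufficient condition (Theorem 5). With a periodic position code, *any* stable eigenvalue outside this region and close enough to the unit circle tracks all $n$-state automata.
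- The two conditions match (Corollary 6). For the S4D parameterization $\lambda=e^{\Delta\mu}$, the criterion is $|\mathrm{Im}\,\mu|>|\mathrm{Re}\,\mu|$ (Corollary 7).
- We remove the position code (Theorem 8). The result also holds with the identity activation, for which the unquantized model is a stable linear filter.
- We treat rounding after every multiplication (Proposition 9), which settles the conjecture of [7].

### 1.1 Organization

Section 2 defines the model and Section 3 states the main results. Section 4 covers a second rounding convention, the required precision, and related results. Section 5 contains the proofs, and Section 6 concludes.

## 2 Problem setup and notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbb Z[i]$ and $\mathbb Q(i)$ for the Gaussian integers and rationals. For $z\in\mathbb C$, let $\|z\|_\infty=\max(|\mathrm{Re}\,z|,|\mathrm{Im}\,z|)$. The *diamond* is
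$$\mathcal D=\{\lambda\in\mathbb C:|\mathrm{Re}\,\lambda|+|\mathrm{Im}\,\lambda|\le1\}.$$
An automaton has states $[n]$ with $n\ge2$, a finite alphabet $\Sigma$, and an initial state $q_0$. Its state after the letters $a_1,\dots,a_t$ is $q_t$. The *counter* $C_P$ reads bits and keeps their sum modulo $P$.

### 2.2 Fixed-point arithmetic

Following [10], for integers $1\le s\le2^p-1$ let
$$\mathbb Q_{p,s}=\{k/s:k\in\mathbb Z,\ |k|\le2^p-1\},\qquad \mathbb C_{p,s}=\mathbb Q_{p,s}+i\,\mathbb Q_{p,s}.$$
Let $\lceil x\rfloor=\lfloor x+1/2\rfloor$, and let $\lceil x\rfloor_{p,s}$ be $\lceil sx\rfloor/s$ clipped to the range of $\mathbb Q_{p,s}$. Both act separately on real and imaginary parts. Thus ties are rounded upward, whereas [10] rounds them away from zero. Theorem 1 uses our convention. The constructions for Theorems 5 and 8 never meet a tie.

A *quantized network* alternates affine maps with an activation $\sigma$ and applies $\lceil\cdot\rfloor_{p,s}$ after each. Its weights lie in $\mathbb Q_{p,s}$ and its biases in $\frac1s\mathbb Z$. We take $\sigma$ to be ReLU or the identity.

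**Fact ([10]).** *Every map $\mathbb Q_{p,s}^d\to\mathbb Q_{p,s}^{d'}$ is a quantized network.*

The tie rule does not affect this fact. Put $q_{\max}=\max\mathbb Q_{p,s}$ and $g(u)=q_{\max}-\sigma(\lceil q_{\max}-u\rfloor_{p,s})$. Then
$$g\Big(\tfrac1s-\sum_j\big[g(x_j-c_j)+g(c_j-x_j)\big]\Big)=\tfrac1s\,\mathbb 1[x=c],$$
and signed sums of copies of these indicators give every map.

### 2.3 State-space models

A *quantized SSM* with $L$ layers computes, for $l\in[L]$,
$$h^l_t=\big\lceil A^lh^l_{t-1}+B^lu^l_t\big\rfloor_{p,s},\qquad u^{l+1}_t=\phi^l(h^l_t,u^l_t).$$
Here $A^l$ is a constant diagonal matrix, the entries of $A^l,B^l,h^l_0$ lie in $\mathbb C_{p,s}$, and $\phi^l$ is a quantized network. The model is *stable* if all eigenvalues of all $A^l$ have modulus less than one.

The input $u^1_t$ is a vector over $\mathbb Q_{p,s}$ determined by $a_t$. A model *with a position code of period $\Pi$* lets it depend also on $t\bmod\Pi$. The model *tracks* an automaton if $u_t^{L+1}$ is the one-hot code of $q_t$ for every word and every $t\ge1$. No parameter may depend on the length of the word.

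We call a coordinate of $h^l$ a *unit*, and we measure it in grid steps, $z=sh\in\mathbb Z[i]$. Apart from clipping, a unit with eigenvalue $\lambda$ evolves by
$$F_b(z)=\lceil\lambda z+b\rfloor .$$
We call $b$ the *offset*. A row $(1/s,i/s)$ of $B^l$ supplies any offset in $\mathbb C_{p,s}$. By the Fact, this offset may be any function of the input and the lower layers. It cannot depend on the unit itself.

For a sequence of offsets $w=(b_1,\dots,b_\tau)$, put $F_w=F_{b_\tau}\circ\dots\circ F_{b_1}$. These maps act entrywise on tuples.

Finally, a set $\Lambda\subset\{\lambda\in\mathbb Q(i):|\lambda|<1\}$ is *universal* if every automaton is tracked by some quantized SSM with a position code and with all eigenvalues in $\Lambda$.

## 3 Universal state tracking via quantized SSMs

### 3.1 Necessary condition for universal state tracking

Rounding cannot compensate for strong contraction. Inside the diamond, it also cannot increase the distance between two states. Each effect limits the cycles that a unit can support.

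**Theorem 1.** *Let $P\ge5$ be prime. Suppose that a quantized SSM, with or without a position code, tracks $C_P$. Then $P<4^{p+1}$, and the model has an eigenvalue $\lambda\notin\mathcal D$ with*
$$1-|\lambda|\le\frac{\sqrt2}{\sqrt P-1}.$$

By Burnside's $p^aq^b$ theorem, every non-solvable finite group has an element of prime order at least five. Restricting the input to this element and the identity gives a counter. Hence eigenvalues in $\mathcal D$ cannot track the products in any non-solvable group.

### 3.2 Sufficient condition for universal state tracking

#### 3.2.1 Implementing registers via a single unit

We say that $\lambda$ *carries an $n$-register of delay $K$* if there are disjoint, non-empty, finite sets $X_1,\dots,X_n\subset\mathbb Z[i]$ with the following property. For every $f:[n]\to[n]$, some $w_f\in\mathbb C^K$ satisfies
$$F_{w_f}(X_q)\subset X_{f(q)}\qquad\text{for all }q\in[n].$$
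The sequence $w_f$ must work without knowledge of $q$. In exact arithmetic this is impossible for $|\lambda|<1$, because offsets do not affect the difference between two trajectories.

Near $\lambda=1$, a step adds the indicator of a half-plane to the state, and the offset chooses where its boundary lies. This leads to an explicit construction.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If $0<\alpha<\beta<1/(2n+2)$, then $\lambda=1-\alpha+i\beta$ carries an $n$-register of every delay $K\ge C_0n^3$, with $X_q=\{q\}$. All states visited have modulus at most $n+K$.*

Away from $\lambda=1$ the round-off errors are irregular. We show that they can still be steered, with no Diophantine assumption on $\lambda$.

**Lemma 3.** *For every $n$ and $\theta_0\in(0,\pi/4]$, there are $\gamma>0$ and $K$ such that every $\lambda$ with $1-\gamma<|\lambda|<1$ and $\theta_0\le\arg\lambda\le\pi/4$ carries an $n$-register of delay $K$.*

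#### 3.2.2 Our sufficient condition

A register needs $K$ steps per transition, while a letter arrives at every step. We therefore buffer $K$ letters and apply their composite transition during the next $K$ steps. This scheduling idea is known from constructions for non-diagonal gated models [11, 12].

**Lemma 4.** *Let $N\in\mathbb N$ and $\lambda\in\frac1N\mathbb Z[i]$, with $|\lambda|<1$ and $\mathrm{Re}\,\lambda>0$. Suppose that $\lambda$ carries an $n$-register of delay $K$. Then every $n$-state automaton is tracked by a two-layer quantized SSM with a position code of period $2K$ and all eigenvalues equal to $\lambda$. The layers have $2K|\Sigma|$ units and one unit, respectively, and $s$ may be any multiple of $4N$.*

**Theorem 5.** *For every $n$ there is $\gamma_n>0$ with the following property. If $\lambda\in\mathbb Q(i)\setminus\mathcal D$ and $1-\gamma_n<|\lambda|<1$, then every $n$-state automaton is tracked by a two-layer quantized SSM with a position code and all eigenvalues equal to $\lambda$.*

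#### 3.2.3 Our necessary and sufficient condition

Theorem 1, with $P\to\infty$, and Theorem 5 give a complete characterization.

**Corollary 6.** *A set $\Lambda$ is universal if and only if $\sup\{|\lambda|:\lambda\in\Lambda\setminus\mathcal D\}=1$.*

S4D obtains an eigenvalue $e^{\Delta\mu}$ from a pole $\mu$ with $\mathrm{Re}\,\mu<0$ and a step size $\Delta>0$. Let $\Lambda_\mu$ consist of the quantized values $\lceil se^{\Delta\mu}\rfloor/s$, for $\Delta>0$ and $s\in\mathbb N$, that have modulus less than one.

**Corollary 7.** *The set $\Lambda_\mu$ is universal if $|\mathrm{Im}\,\mu|>|\mathrm{Re}\,\mu|$. Otherwise, no quantized SSM with eigenvalues in $\Lambda_\mu$ tracks $C_5$.*

For example, each pole $-\frac12+i\pi k$ with $k\ge1$ in the S4D-Lin initialization [1] is universal on its own.

### 3.3 Universal state tracking without a position code

If we may choose the eigenvalue, one more unit generates the position code.

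**Theorem 8.** *Every $n$-state automaton is tracked by stable quantized SSMs without a position code of each of the following forms:*

1. *three layers, $O(n^3|\Sigma|)$ units sharing one eigenvalue, and $p=O(\log n)$;*
2. *two layers and three units in total.*

*In both cases $s$ is a power of two and no unit is ever clipped.*

A quantized SSM has finitely many states. Consequently, stable time-invariant diagonal quantized SSMs recognize exactly the regular languages.

## 4 Discussions

### 4.1 On rounding after every multiplication

Our model rounds once per affine map, as in [10]. One may instead round every real product and keep the offsets on the state grid. For $\lambda=a+ic$, the update becomes
$$x+iy\longmapsto\big(\lceil ax\rfloor+\lceil-cy\rfloor\big)+i\big(\lceil cx\rfloor+\lceil ay\rfloor\big)+b,\qquad b\in\mathbb Z[i].\tag{1}$$

**Proposition 9.** *Under the update (1), every automaton is tracked by a stable two-layer SSM with a position code.*

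Conjecture 1 of [7] asserts that no fixed-precision time-invariant SSM recognizes "$a$ since $b$", that is, the language $\{a,b,c\}^*ba^*$. One memory cell from the proof of Proposition 9 already recognizes it.

The proposition also determines the whole class. A complex unit is a real $2\times2$ block, and a constant permutation matrix generates a position code [7, Lemma 6]. ReLU networks with weights $\pm1$ compute any finite table without round-off once $p$ is large. So, with this fixed-point rounding, the time-invariant SSMs of [7] recognize exactly the regular languages.

### 4.2 Number of bits and distance to the unit circle

Applying Theorem 1 to a prime in $(n/2,n]$ shows that some $n$-state automata require $p\ge\frac12\log_2n-O(1)$. The precision in Theorem 8(1) is therefore optimal up to a constant factor.

The same automata require an eigenvalue with $1-|\lambda|\le O(n^{-1/2})$. Lemmas 2 and 4 with $\beta=2\alpha=1/(4n+4)$ achieve $1-|\lambda|=\Theta(1/n)$. We do not know the correct exponent. The uniform constant $\gamma_n$ from our proof is far smaller than $1/n$. Our size bounds count recurrent units only, since the feed-forward networks are used as lookup tables.

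### 4.3 Comparison with earlier results

Our results do not contradict [3, 5, 6], which remain valid for the arithmetic they assume. They show that those bounds do not transfer to step-by-step fixed-point evaluation; for [3], this assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. A scan or a convolution rounds differently and need not reproduce our constructions. We make no claim that training finds them.

Round-off limit cycles are classical in digital filtering [13], and the clock in Theorem 8 is one of them. Baier et al. [14] simulate Boolean computation with rounded linear systems whose matrices couple many coordinates. The new ingredient here is the control of $n$ trajectories of one stable unit through common offsets.

## 5 Proofs

We use two observations throughout. First, adding a Gaussian integer to the last offset of a sequence translates the result.

Second, rounding is right-continuous. Slightly increasing both parts of the offsets therefore removes all ties from finitely many finite trajectories without changing them. Away from ties, rounding commutes with conjugation and with multiplication by $i$. This gives the following symmetry.

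**(S)** If $z_t$ is a tie-free trajectory for $(\lambda,b_t)$, then $iz_t$, $\bar z_t$, and $i^tz_t$ are trajectories for $(\lambda,ib_t)$, $(\bar\lambda,\bar b_t)$, and $(i\lambda,i^tb_t)$, respectively.

### 5.1 Proof of Theorem 1

Let $\Pi$ be the period of the position code, with $\Pi=1$ if there is none. Feed the model the periodic word $(10^{\Pi-1})^\infty$.

Suppose that $u^l_t$ is eventually periodic with period $T$. Over one period, a unit of layer $l$ then undergoes a fixed map $\Phi$ of its finite state set, so it enters a cycle of $\Phi$. Hence $u_t^{l+1}$ is eventually periodic, with period $T$ times the product of these cycle lengths.

By induction, the output is eventually periodic with period $\Pi M$, where $M$ is the product of the cycle lengths of all units. The counter advances by $M$ in this period, so $P\mid M$. Thus some unit has a cycle whose length is divisible by $P$. A power $\Psi$ of its map $\Phi$ has a cycle $O\subset\mathbb Z[i]$ of length exactly $P$. In particular, $P<4^{p+1}$. Let $\lambda$ be the eigenvalue of this unit.

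**Distance to the circle.** We may assume $|\lambda|<1$. One step, including clipping, takes points at distance $d$ to points at distance at most $|\lambda|d+\sqrt2$. Since $\Psi^P$ fixes $O$ pointwise, iteration shows that $O$ has diameter at most $\sqrt2/(1-|\lambda|)$. Therefore
$$P\le\Big(1+\frac{\sqrt2}{1-|\lambda|}\Big)^2,$$
which is the stated bound.

**The diamond.** Suppose that $\lambda\in\mathcal D$, so that $\|\lambda v\|_\infty\le\|v\|_\infty$. Two reals that differ by at most an integer $d$ still do so after rounding and clipping. Hence $\Psi$ is non-expansive for $\|\cdot\|_\infty$. Having finite order on $O$, it is an isometry of $O$. We finish with the planar case of an antichain argument known for sup-norm non-expansive maps [15].

Let $d$ be the sup-norm diameter of $O$, and let $\mathcal N(z)$ be the set of points of $O$ at distance $d$ from $z$. These sets have equal positive size, because $\Psi$ is transitive. Suppose that $\mathcal N(z)\subset\mathcal N(z')$ with $z'=\Psi^jz\ne z$. Then $\mathcal N(z)$ is invariant under $\Psi^j$. As $P$ is prime, $\mathcal N(z)=O$, which contradicts $z\notin\mathcal N(z)$.

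Call a side of the bounding rectangle of $O$ *active* if the opposite side is at distance $d$. Let $\mathcal T(z)$ be the set of active sides containing $z$. Then $\mathcal N(z)$ consists of the points of $O$ on the sides opposite to those in $\mathcal T(z)$. So the $P$ sets $\mathcal T(z)$ are non-empty and pairwise incomparable.

Each of them consists of one side or of two adjacent sides. The eight sets of this kind split into four nested pairs, by matching each side with the corner at its clockwise end. Hence $P\le4$, a contradiction. ∎

### 5.2 Proof of Lemma 2

A *chain* is a list of lattice points $z_1,\dots,z_m$ with *gaps* $v_j=z_{j+1}-z_j$. The *size* of a gap is $\|v_j\|_\infty$. All chains below have total size at most $n+1$. A non-zero gap *faces right* if $|\mathrm{Im}\,v|\le\mathrm{Re}\,v$. A chain is *horizontal* if all its gaps are positive integers.

**Elementary moves.** One offset can perform any of the following moves.

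- **(M0)** Translate the chain by a Gaussian integer, possibly zero.
- **(M1)** If all gaps face right, add $i$ to one chosen gap.
- **(M2)** If a chosen gap is a positive integer, $1+i$, or $i$, and all other gaps are positive integers, subtract $1$ from the chosen gap.

To see this, put $\xi(x+iy)=\alpha x+\beta y$ and $\eta(x+iy)=\beta x-\alpha y$. Then
$$F_b(z)=z+\lceil\mathrm{Re}\,b-\xi(z)\rfloor+i\lceil\mathrm{Im}\,b+\eta(z)\rfloor .$$
On the chain, each of $\xi,\eta$ varies by at most $(\alpha+\beta)(n+1)<1$. So each rounded term can be made equal to any constant integer, which gives (M0). Alternatively, for any level $\vartheta$, the first term can be made equal to $-\mathbb 1[\xi>\vartheta]$ and the second to $\mathbb 1[\eta>\vartheta]$.

Under the hypothesis of (M1), $\eta$ strictly increases along the chain, because $\beta>\alpha$. Under that of (M2), $\xi$ strictly increases, because $\alpha,\beta>0$. Placing $\vartheta$ within the chosen gap, and making the other term zero, gives the move. By (S), the moves rotated by powers of $i$ are also available.

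**Composite moves.** Each of the following takes $O(n)$ steps.

*(a) Turning.* Start from right-facing gaps of sizes $g_j$. By (M1), raise them to $g_j(1+i)=i\cdot g_j(1-i)$. The rotated versions of (M1) take these successively to $i^2g_j(1-i)$, $i^3g_j(1-i)$, and $g_j(1-i)$. From there, (M1) reaches any right-facing gaps of sizes $g_j$.

*(b) Lengthening.* When the gaps equal $g_j(1+i)$ in (a), apply (M1) once more to one gap, of size $g$. It becomes $i\big((g+1)-gi\big)$, which is $i$ times a right-facing gap of size $g+1$. Complete the turn with this new size.

*(c) Merging.* In a horizontal chain, (M2) applied to a gap equal to $1$ merges its endpoints.

*(d) Exchanging.* Start with all gaps equal to $1$. By (a) and (b), make $v_j=1+i$ and make the neighbouring gaps, where present, equal to $2$. Two applications of (M2) give $v_j=-1+i$. Now list $z_{j+1}$ before $z_j$. The three affected gaps become
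$$1+i,\qquad1-i,\qquad1+i.$$
They face right and have size one. By (a), we return to all gaps equal to $1$, with the two points exchanged.

**Realizing $f$.** Start from the chain $1,\dots,n$. Sort the points by their values under $f$, using at most $n^2$ exchanges. Merge points with equal values. Lengthen the remaining gaps to the differences between consecutive values of $f$, and translate the chain onto those values.

This takes $O(n^3)$ steps, and we pad with the zero translation. Before the final translation each step moves a point by at most one, which gives the bound on the states. ∎

### 5.3 Proof of Lemma 3

We first collapse each set $X_q$ to a point and then steer the resulting $n$ points to their destinations. The steering error will not depend on the size of the sets or on the distance travelled. This lets us choose the sets large enough to absorb it.

A *constant* is a number depending only on $n$ and $\theta_0$. Put $k=\lceil2\pi/\theta_0\rceil$. We will specify constants $K$ and $R_*$, and then take $\gamma$ so small that
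$$|\lambda|^{-(K+k+3)}\le2,\qquad0<1-|\lambda|^2<R_*^{-4}.\tag{2}$$
In particular, $\mathrm{Re}\,\lambda\ge\frac12$ and $0<\mathrm{Im}\,\lambda\le\frac34$.

For $x\in\mathbb C^n$, let $\|x\|$ be the Euclidean norm of $x$ after subtracting its mean. Thus $|x_j-x_l|\le2\|x\|$. For $u\in\mathbb C^n$ of mean zero, put $\langle u,x\rangle=\mathrm{Re}\sum_j\bar u_jx_j$. Both quantities ignore common translations of the entries of $x$.

Random offsets, familiar as dither [16], are used only to prove that good offsets exist. If $b$ is uniform on the unit square, then $F_b(z)-\lambda z-b$ has mean zero. Moreover, the real and imaginary parts of $F_b(z')-F_b(z)$ are independent. Each is the floor or the ceiling of the corresponding part of $\lambda(z'-z)$, and has that part as its mean.

**Step 1: collapsing.** *For every $\rho$ there is $T_0=T_0(n,\rho)$ with the following property. Given $n$ lattice sets, each in a disc of radius $\rho$, some sequence of $T_0$ offsets maps each set to a single point.*

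We merge one pair at a time, as for synchronizing automata [17]. Given $z\ne z'$, some offset rounds both parts of $\lambda(z'-z)$ toward zero. Since $|\lambda|<1$, the integer $|z'-z|^2$ strictly decreases. So the pair can be merged in at most $|z'-z|^2$ steps.

After any $t$ steps each set has diameter at most $2\rho+2t$, and at most $n(2\rho+1)^2$ merges are needed. This bounds the total time in terms of $n$ and $\rho$. Pad with arbitrary offsets.

**Step 2: progress in any direction.** Call $z\in\mathbb Z[i]^n$ *free* if the numbers $\mathrm{Re}(\lambda z_j)$ are distinct modulo one. For $u$ of mean zero and a sequence $w$ of length $\tau$, define the *gain*
$$g(w)=\langle u,\lambda^{-\tau}F_w(z)-z\rangle .$$
Appending a random offset leaves the expected gain unchanged.

*There is a constant $c\in(0,1]$ such that, for every free $z$ and every $u$, some $w$ of length between $1$ and $k+1$ has $g(w)\ge c\|u\|$.*

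Let $G$ be the largest gain among sequences of these lengths. It exists because $F_w(z)$ takes finitely many values up to translation. Consider offsets $b,b'$ with $F_{b'}(z)=F_b(z)+e_j$, where $e_j$ is the $j$-th unit vector. The arguments of $\lambda^{-1},\dots,\lambda^{-(k+1)}$ make a full turn in steps of at most $\pi/4$. So some $t\in\{0,\dots,k\}$ satisfies
$$\mathrm{Re}\big(\bar u_j\lambda^{-(t+1)}\big)\ge|u_j|/2 .$$

Append the same $t$ independent random offsets $w$ to $b$ and to $b'$. The two trajectories always agree outside entry $j$. In that entry, a difference of exactly $1$ survives a step with probability $\mathrm{Re}\,\lambda\,(1-\mathrm{Im}\,\lambda)\ge1/8$. Hence, with probability at least $8^{-k}$,
$$G\ge g(b'w)\ge g(bw)+|u_j|/2 .$$
The random variable $G-g(bw)$ is non-negative and has mean $G-g(b)$. With $C=2\cdot8^k$, we obtain
$$|u_j|\le C\,(G-g(b)),\qquad G-g(b')\le(1+2C)\,(G-g(b)).\tag{3}$$
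The second inequality follows from the first, since $g(b')\ge g(b)-2|u_j|$.

Now choose $b$ with $g(b)\ge0$, and increase its real part continuously by one. Since $z$ is free, the entries of $F_b(z)$ increase by $1$ one at a time, and each does so once. Applying (3) at each change gives $|u_j|\le C(1+2C)^nG$ for every $j$. This proves the claim with $c^{-1}=\sqrt n\,C(1+2C)^n$. Notice that $c$ does not depend on how close the fractional parts of the $\mathrm{Re}(\lambda z_j)$ are.

**Step 3: following a path.** For a trajectory $z_t\in\mathbb Z[i]^n$, put $x_t=\lambda^{-t}z_t$. By (2), whatever the offsets,
$$\|x_{t+1}-x_t\|\le2\sqrt n\qquad(t<K+k+3).\tag{4}$$
Define the constants
$$M=2(k+3)\sqrt n,\qquad E_0=\frac{M^2}c+M+1,\qquad E=E_0+M+1,\qquad\nu=\frac c{2(k+3)}.$$
Choose a constant $D>2E$ so large that changing a number of modulus at least $D$ by at most $2E$ changes its argument by at most $\theta_0/8$.

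Call $y\in\mathbb C^n$ *admissible* if there are two lines through the origin such that every difference $y_j-y_l$, $j\ne l$, has modulus at least $D$ and lies within angle $\theta_0/8$ of one of these lines.

*Let $t_0\le K$. Let $(y_t)_{t\ge t_0}$ be admissible tuples with $y_{t_0}=x_{t_0}$, $\|y_{t+1}-y_t\|\le\nu$, and $2(\|y_t\|+E)\le R_*$. Then the offsets after time $t_0$ can be chosen so that $\|x_K-y_K\|\le E$.*

We first note that the Gaussian integers $v$ with $|v|\le R_*$ and $\mathrm{Re}(\lambda v)\in\mathbb Z$ lie on one line $\ell$ through the origin. Indeed, two linearly independent ones would give, by Cramer's rule, $N\lambda\in\mathbb Z[i]$ for an integer $1\le N\le R_*^2$. Then $1-|\lambda|^2\ge N^{-2}$, contrary to (2).

We proceed in rounds of at most $k+3$ steps, maintaining $\|y_t-x_t\|\le E_0$ at the start of each round. Consider a round starting at $t<K$, and let $u$ be $y_t-x_t$ minus its mean.

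Whatever offsets are used, one of $z_t,z_{t+1},z_{t+2}$ is free. To see this, note that the differences between entries of $x_t$, $x_{t+1}$, or $x_{t+2}$ are within $2E$ of those of $y_t$. They are therefore non-zero, have modulus at most $R_*$, and lie within angle $\theta_0/4$ of one of the two lines for $y_t$. If $z_{t+r}$ is not free, one such difference lies on $\lambda^{-(t+r)}\ell$. The three lines for $r=0,1,2$ make pairwise angles of at least $\theta_0$. No two of them can be within $\theta_0/4$ of the same line, so one of the three tuples is free.

Until the tuple is free, use offsets that do not decrease $\langle u,x\rangle$. Such offsets exist by averaging. At the first free time $t+r$, apply Step 2 with the direction $\overline{\lambda^{-(t+r)}}\,u$, whose norm is at least $\|u\|$. The round ends at a time $t'\le t+k+3$ with
$$\langle u,x_{t'}-x_t\rangle\ge c\|u\|,\qquad\|x_{t'}-x_t\|\le M .$$

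If $\|u\|\ge M^2/c$, then
$$\|y_t-x_{t'}\|^2\le\|u\|^2-2c\|u\|+M^2\le(\|u\|-c/2)^2 .$$
Otherwise, $\|y_t-x_{t'}\|\le M^2/c+M$. As $\|y_{t'}-y_t\|\le c/2$, the bound $E_0$ holds at time $t'$ in both cases. During a round the error is at most $E$. Stopping at time $K$ proves the claim.

**Step 4: the register.** Put $\rho=nD+E+1$ and take $T_0$ from Step 1. Let $R$ be an integer constant that is sufficiently large in terms of $n,\theta_0,D,\rho,T_0$. Define
$$X_q=\{z\in\mathbb Z[i]:|z-qR|\le\rho\},\qquad y^\circ=(R,2R,\dots,nR).$$
These sets are disjoint. Use the first $T_0$ offsets to collapse them. It remains to steer the trajectory starting from $z_0=y^\circ$. By (4), $\|x_{T_0}-y^\circ\|\le2\sqrt n\,T_0$.

Given $f$, put $y^*_q=f(q)R+qD$. These real numbers are at least $D$ apart. We join $x_{T_0}$ to $\lambda^{-K}y^*$ by a path of admissible tuples, in three parts.

1. Follow the segment from $x_{T_0}$ to $y^\circ$. All differences stay within $4\sqrt n\,T_0$ of non-zero multiples of $R$.
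2. Move from $y^\circ$ to $y^*$ using at most $n^2$ exchanges of neighbours. Real tuples with the same order and spacing at least $D$ are joined by an admissible segment. To exchange two neighbours, first move to a real tuple in which they are $D$ apart and all other neighbours are $R$ apart. Then rotate the pair by $\pi$ about its midpoint. Its difference uses one of the two lines, and all other differences stay close to the real axis.
3. Multiply $y^*$ by a scalar $\zeta$ that moves from $1$ to $\lambda^{-K}$ within $1\le|\zeta|\le2$, along a path of length at most $\pi+1$.

In the seminorm $\|\cdot\|$, the length of this path and the size of its points are bounded by a constant $R_1$. This bound does not depend on $f$, $\lambda$, or $K$. We can therefore set
$$K=T_0+\lceil R_1/\nu\rceil,\qquad R_*=2(R_1+E),$$
and finally choose $\gamma$ to satisfy (2).

Traverse the path at speed at most $\nu$, staying at its endpoint from time $K$ on. Step 3 gives $\|z_K-y^*\|=|\lambda|^K\|x_K-y_K\|\le E$. After translating by a Gaussian integer at the last step, each entry $z_{K,q}$ is within $E+1$ of $y^*_q$. It is then within $\rho$ of $f(q)R$, so it belongs to $X_{f(q)}$. ∎

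### 5.4 Proof of Lemma 4

The map $F_b$ on $\mathbb Z[i]$ changes only when a part of $b$ crosses a point of $\frac1{2N}\mathbb Z$. So we may replace any offset by one whose parts are odd multiples of $1/(4N)$. This leaves $F_b$ unchanged, avoids ties, and makes the offset representable. Only finitely many states and offsets occur below, and we choose $p$ large enough to hold them.

**First layer.** A unit with states $\{0,1\}$ serves as a memory cell. The offset $(1-\lambda)/2$ fixes both states. For $d\in\{0,1\}$, the offset $d-\lambda/2$ sends both states to $d$.

Take $2K$ banks of $|\Sigma|$ cells, initially zero. At time $t$, write the one-hot code of $a_t$ into bank $t\bmod2K$ and hold the other banks. The layer then stores the last $2K$ letters. It passes them on together with $t\bmod2K$.

**Second layer.** Let block $j$ consist of the times $(j-1)K+1,\dots,jK$. Let $f_j:[n]\to[n]$ be the transition made by its letters. Blank banks represent $f_0=\mathrm{id}$. Throughout block $j$, the first layer contains all of block $j-1$, so it determines $f_{j-1}$.

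Start the single unit in $X_{q_0}$, and feed it the offsets $w_{f_{j-1}}$ during block $j$. By induction, at time $jK$ it lies in $X_{q_{(j-1)K}}$.

**Output.** At a time $t$ in block $j$, the output network has access to the state of this unit and to the remaining offsets of $w_{f_{j-1}}$. These determine $q_{(j-1)K}$. The stored letters of block $j$ then determine $q_t$. By the Fact, all maps used here are quantized networks. ∎

### 5.5 Proofs of Theorem 5 and Corollary 7

For Theorem 5, first suppose that $0\le\arg\lambda\le\pi/4$. The conditions $|\lambda|<1$ and $\lambda\notin\mathcal D$ give $\lambda=1-\alpha+i\beta$ with $0<\alpha<\beta$. Put $\theta_0=1/(2n+2)$, and let $\gamma_n$ be the constant of Lemma 3. If $\beta<\theta_0$, Lemma 2 gives a register. Otherwise $\arg\lambda\ge\beta\ge\theta_0$, and Lemma 3 gives one. Now apply Lemma 4.

Every other eigenvalue arises from this sector by conjugation and multiplication by a power of $i$. Transform all states and offsets by (S). A position code of period $4K$ reveals $t\bmod4$, so the feed-forward networks can undo the transformation. ∎

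For Corollary 7, suppose that $|\mathrm{Im}\,\mu|>|\mathrm{Re}\,\mu|$. As $\Delta\to0$,
$$|\mathrm{Re}\,e^{\Delta\mu}|+|\mathrm{Im}\,e^{\Delta\mu}|=1+\Delta\big(|\mathrm{Im}\,\mu|-|\mathrm{Re}\,\mu|\big)+O(\Delta^2)>1,$$
while $|e^{\Delta\mu}|$ tends to $1$ from below. Strict inequalities survive quantization with large $s$, so Corollary 6 applies.

Otherwise, the left side is at most $e^{-x}(1+x)<1$ for every $\Delta>0$, where $x=\Delta|\mathrm{Re}\,\mu|$. The absolute values of the two parts of $\lceil se^{\Delta\mu}\rfloor$ then sum to an integer less than $s+1$. Thus $\Lambda_\mu\subset\mathcal D$, and Theorem 1 applies. ∎

### 5.6 Proof of Theorem 8

**The clock.** Let $m=\max\{n+2,\lceil C_0n^3/4\rceil\}\ge4$, and let $N$ be a power of two in $(5m^3,10m^3]$. Choose $\alpha,\beta\in\frac1N\mathbb Z$ with
$$\frac1{5m^2}\le\alpha\le\frac1{4m^2},\qquad\frac12-\alpha<(\beta-\alpha)m<\frac12 .$$
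This is possible because the permitted intervals for $\alpha$ and then for $\beta$ are longer than $1/N$. It follows that
$$2\alpha m\le\frac1{2m}<\beta<\frac1{2m-1},\qquad\alpha^2+\beta^2<\frac2{5m^2}\le2\alpha .$$
Hence $\lambda=1-\alpha+i\beta$ is stable and satisfies the hypothesis of Lemma 2.

For integers $-m\le y\le m-1$, these inequalities give
$$|\alpha m+\beta y|<\tfrac12,\qquad\tfrac12<\beta m-\alpha y<\tfrac32 ,$$
as one checks at the two endpoints. Therefore $F_0(m+iy)=m+i(y+1)$, without ties. In $2m$ steps the point $m-im$ reaches $m+im=i(m-im)$. By (S), its orbit runs around the square $\|z\|_\infty=m$ with period exactly $8m$. A unit with offset zero thus provides a position code of period $2K$, where $K=4m$.

**Form 1.** Place the clock in a layer below the two layers of Lemma 4, and take $s=4N$. All states have modulus $O(m)$ by Lemma 2. So do the offsets, since $|b|\le|z|+|F_b(z)|+1$. Hence $2^p=O(sm)$ suffices, and $p=O(\log n)$.

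**Form 2.** Let $r>|\Sigma|$ be a power of two, and encode the letters as digits $d\in\{1,\dots,r-1\}$. A unit with eigenvalue $1/r$ and offset $dr^{2K-1}-(r-1)/(2r)$ performs
$$z\longmapsto\lfloor z/r\rfloor+dr^{2K-1}.$$
Started at zero, it stores the last $2K$ letters in base $r$, without using a position code. Put this unit and the clock in the first layer, and the register in the second. Take $s$ to be a power of two divisible by $4N$ and $2r$, and take $p$ large enough. ∎

### 5.7 Proof of Proposition 9

It suffices to supply the memory cells and the register used in Section 5.4.

**Memory cells.** Take $\lambda=1/2$ and the states $\{-1,0,1,2\}$. On these, $\lceil z/2\rfloor=\mathbb 1[z\ge1]$. The offsets $1$, $-1$, and $0$ therefore set, clear, and hold this bit. Assigning them to the letters $b$, $c$, and $a$, and starting at zero, recognizes $\{a,b,c\}^*ba^*$.

**Register.** Let $m>4n+8$ be a power of two, and take the stable eigenvalue $\lambda=1-m^{-2}+i/m$. The update (1) is
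$$x+iy\longmapsto x+iy-\big(U(x)+V'(y)\big)+i\big(V(x)-U(y)\big)+b,$$
where $U(x)=-\lceil-x/m^2\rfloor$, $V(x)=\lceil x/m\rfloor$, and $V'(y)=-\lceil-y/m\rfloor$.

These are non-decreasing functions with unit jumps. The jumps of $V$ and $V'$ occur at odd multiples of $m/2$. Those of $U$ occur at odd multiples of $m^2/2$, which are multiples of $m$.

A chain of total size at most $n+1$ can therefore be positioned so that exactly one of the four terms jumps on it, at any chosen level. Up to translation, the next step then adds any one of
$$i\,\mathbb 1[x>\vartheta],\qquad-\mathbb 1[y>\vartheta],\qquad-\mathbb 1[x>\vartheta],\qquad-i\,\mathbb 1[y>\vartheta].$$
The first gives (M1). The second gives (M2) for the gaps $1+i$ and $i$, and the third gives (M2) for a real gap. Up to translations the list is invariant under rotation by $i$, so the rotated moves are available too.

Each integer offset positions the chain for the next move. On the chain $1,\dots,n$ and its subsets all four terms vanish, which permits the initial positioning and the final padding. The construction of Section 5.2 now gives an $n$-register. ∎

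## 6 Conclusion

Under step-by-step fixed-point rounding, stable time-invariant diagonal SSMs recognize exactly the regular languages. With a position code, a set of eigenvalues achieves this precisely when it approaches the unit circle from outside the diamond. Three questions remain: the optimal distance to the unit circle for $n$ states, the corresponding characterization without a position code, and the floating-point case.
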